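# Cone Permits: Exact Fairness and Approximately Optimal Revenue in Multi-Item Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertising auction is individually fair if similar users see similar mixes of ads. Kuo et al. trained neural auctions under this constraint and asked which fair, strategyproof auctions maximize revenue. We answer their question up to a constant factor in two regimes, for any numbers of additive bidders and items with independent values.

For total variation fairness under any hierarchical metric, a polynomial-time auction earns a constant fraction of the optimal fair Bayesian revenue. For per-advertiser fairness under any metric, sequential posted menus do the same. With arbitrary metrics and advertiser categories on $m$ items, the loss is $O(\log m/\log\log m)$. All of these auctions are exactly fair and exactly strategyproof, and none needs a regularity assumption.

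## 1 Introduction

Advertising platforms use auctions to decide who sees an offer of a job, a loan or a home. The items in these auctions are users. Fairness therefore constrains how differently two items may be allocated.

Without fairness, approximately optimal revenue is well understood. Myerson [19] solved the single-item problem. For additive bidders with independent values, Yao [23] showed that a constant fraction of the optimum is earned by separate auctions or by second-price auctions with entry fees.

Kuo et al. [18] introduced ProportionNet, which learns multi-item auctions under the total variation fairness of [10]. The learned auctions are approximately fair and approximately strategyproof, and carry no revenue guarantee. The authors left the structure of optimal fair auctions open.

The obstacle is that fair allocations are not downward closed. An advertiser who buys one user must also receive much of every similar user. Each option on a menu thus undercuts the price of its neighbors. This effect defeats the familiar simple auctions even with one bidder and a uniform metric (Section 4.2).

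**Our contributions.** We compare against the best fair *Bayesian* incentive compatible auction. Our auctions are fair at every bid profile and truthful in dominant strategies.

- For total variation fairness under any ultrametric, we give a polynomial-time 496-approximation (Theorem 1). The factor is independent of the bidders, the items, the distributions and the depth of the hierarchy. Every metric in the experiments of [18] is an ultrametric.
- For any metric, we give a constant approximation when advertiser categories have bounded size (Theorem 2). This covers per-advertiser fairness.
- For arbitrary metrics and categories, we give an $O(\log m/\log\log m)$-approximation (Theorem 3). We do not obtain a constant in this generality.

## 2 Background

### 2.1 Auction Model

There are $n$ additive bidders and a set $M$ of $m$ items. The values $v_{ij}\ge0$ are independent and have finite supports. No approximation factor depends on the supports.

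An allocation is a matrix $z\ge0$ of probabilities with $\sum_i z_{ij}\le1$ for each item $j$. Bidder $i$ has utility $v_i\cdot z_i-p_i$ when she pays $p_i$. For one bidder's vector $v$ and a set $S\subseteq M$, write $v(S)=\sum_{j\in S}v_j$, and let $v_S$ be $v$ with the coordinates outside $S$ set to zero.

### 2.2 Desirable Auction Properties

An auction is **strategyproof** (DSIC) if truthful bidding is optimal against all bids of the others. It is **individually rational** (IR) if truthful utility is nonnegative against all such bids. **Bayesian incentive compatibility** (BIC) and **interim IR** require these properties only in expectation over truthful opponents. Dividing all allocations and payments by one constant preserves each property.

### 2.3 Fairness

The bidders are partitioned into categories $N_1,\dots,N_c$. Category $g$ has a metric $d^g:M\times M\to[0,1]$, where distinct items may be at distance zero. An allocation is **fair** if

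$$\sum_{i\in N_g}|z_{ij}-z_{ij'}|\le d^g(j,j')\qquad\text{for all }g,j,j'. \tag{1}$$

This is the definition in [10, 18]. With singleton categories it becomes the per-advertiser, or multiple-task, fairness of [14].

Let $\mathrm{OPT}$ be the largest expected revenue of a BIC, interim IR auction that is fair at every profile. The training loss of [18] replaces the absolute value in (1) by a positive part. Halving any allocation that meets this weaker condition gives (1), so our guarantees hold there with a further factor of two.

A metric is an **ultrametric** if $d(j,j'')\le\max\{d(j,j'),d(j',j'')\}$. Ultrametrics describe hierarchies, such as users grouped by sector, then occupation, then seniority.

### 2.4 Optimal Auction Design

The constant approximations of [2, 6, 7, 12, 23] all let the seller withhold individual items. Cai, Daskalakis and Weinberg [5] allow arbitrary feasibility constraints. Their auctions are BIC, however, and their running time is polynomial in the number of types, which is exponential in $m$ here.

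Work on fair ad auctions has treated group constraints on itemwise auctions [9], welfare when similar users attract similar bids [10, 11], and revenue when the mechanism must be symmetric in the items [15]. We know of no earlier constant-factor strategyproof revenue guarantee under (1).

### 2.5 Our Work

We borrow the following ideas:

- second prices with entry fees [23], and fees set by a sample [17];
- isolating a favorite item [6], and selling permits [8];
- discounting a menu to absorb incentive errors, an idea usually credited to Nisan (see [3]);
- the ex ante relaxation [1, 12], with prices obtained by duality [13];
- scaling by a Chernoff bound [20].

The new elements are a bound on non-favorite items that needs no downward closure, the menu of cones, and a way to resolve contention for items in an arbitrary metric.

## 3 Methodology

All proofs are in the appendix.

### 3.1 Favorite Items

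Consider one bidder and a compact set $Y$ of options. Option $y$ gives the allocation $a(y)\in\mathbb R^m_{\ge0}$ and has cost $\gamma(y)\ge0$. Both maps are continuous, and both vanish at a null option. Define

$$u(v)=\max_{y\in Y}\,\bigl[v\cdot a(y)-\gamma(y)\bigr],\qquad \Phi=\mathbb E\min\{u(v),u(v')\},$$

where $v'$ is an independent copy of $v$. By symmetry, charging the entry fee $u(v')$ for access to these options collects at least $\Phi/2$.

Let $j$ be the first item maximizing $u(v_{\{j\}})$. We call the pair $\tau=(j,v_j)$ the **favorite** of $v$, and write $v^-=v_{M\setminus\{j\}}$.

**Lemma 1.** *There is a function $\sigma\ge0$ with $\mathbb E\sigma(v)\le\Phi$ such that, for all $v$ and all $y\in Y$,*

$$v^-\cdot a(y)\le3\sigma(v)+3\gamma(y).$$

Entry fees and costs therefore account for everything except the favorite. The number of possible favorites is at most the total size of the bidder's item supports.

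### 3.2 The Cone-Permit Auction

Suppose there is one category, with ultrametric $d$. Round each positive distance up to a power of two. This gives an ultrametric $\hat d\le1$ with $d\le\hat d\le2d$.

**Lots.** The distinct closed balls of $\hat d$ are called *clusters*. They form a tree with root $M$ and fewer than $2m$ nodes. Let $D_C$ be the diameter of cluster $C$ and $U_C$ the diameter of its parent, with $U_M=2$. Cluster $C$ is sold as a lot of width

$$w_C=U_C-D_C\ge U_C/2.$$

For each item $j$, the intervals $[D_C,U_C)$ with $C\ni j$ partition $[0,2)$. Those with $C\ni j$ and $C\not\ni j'$ partition $[0,\hat d(j,j'))$.

A *portfolio* is a vector $y$ with $0\le y_C\le w_C$. Its allocation is $a(y)=\sum_Cy_C\mathbf 1_C$.

**Permits.** Bidder $i$ faces the second prices $\theta_C=\max_{l\ne i}v_l(C)$, taken to be zero if $n=1$. A portfolio costs her $\gamma(y)=\sum_C\theta_Cy_C$. These options define her function $u_i$ and her favorites as in Section 3.1. Explicitly,

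$$u_i(v)=\sum_Cw_C\bigl(v(C)-\theta_C\bigr)^+.$$

A *permit* $\bar y$ is the right to buy any portfolio $y\le\bar y$ at cost. The holder takes $y_C=\bar y_C$ when $v_i(C)>\theta_C$, and $y_C=0$ otherwise.

**Cones.** The *cone* with center $j$ and height $h\in[0,2]$ is the portfolio that fills the lots containing $j$, smallest first, up to total width $h$. It gives item $j'$ the amount $(h-\hat d(j,j'))^+$.

Given $\theta$, let $\pi_\tau$ be the probability that the bidder's favorite is $\tau$. Discard favorites of probability zero. For $\tau=(j,t)$, let $H_\tau$ be the total width of the clusters $C\ni j$ with $2\theta_C\le t$.

The following linear program chooses a height $h_\tau$, a price $q_\tau\in\mathbb R$ and an incentive slack $\delta_\tau$ for each favorite. Its constraints range over all $\tau=(j,t)$ and $\tau'=(j',t')$.

$$
\begin{aligned}
\max\quad&\sum_\tau\pi_\tau(q_\tau-2\delta_\tau)\\
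\text{s.t.}\quad&t h_\tau-q_\tau+\delta_\tau\ge\max\bigl\{0,\ t\,(h_{\tau'}-\hat d(j,j'))^+-q_{\tau'}\bigr\},\\
&0\le h_\tau\le H_\tau,\qquad\delta_\tau\ge0.
\end{aligned}\tag{2}
$$

**Algorithm 1 (cone-permit auction).** Draw a fresh profile $v'$ from the prior. Run one of the following branches, with probabilities $16/31$, $12/31$ and $3/31$.

1. **Post.** Offer each whole lot $C$ to the bidders in a fixed order, at price $w_C\max_iv'_i(C)$.
2. **Fee.** Offer each bidder $i$ the full permit $\bar y=w$ at price $u_i(v_i')$.
3. **Cone.** Solve (2) for each bidder. For every $\tau=(j,t)$ with $q_\tau>0$, offer her the cone with center $j$ and height $h_\tau$ as a permit, at price $q_\tau/4$. She may buy at most one permit.

The auction makes each bidder's best choice according to her bid. In the first two branches it accepts when she is indifferent. Finally, it divides all allocations and payments by four.

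**Theorem 1.** *For one category with any ultrametric, Algorithm 1 is fair, DSIC and IR, and earns at least $\mathrm{OPT}/496$. It runs in expected polynomial time when the metric and marginal distributions are given as rational tables. With $c$ categories, each with its own ultrametric, running it on a uniformly random category earns at least $\mathrm{OPT}/(496c)$.*

If all distances between distinct items equal one, half of any allocation is fair. Theorem 1 thus contains Yao's theorem, up to the constant.

**Corollary 1.** *For arbitrary metrics and $m\ge2$, a fair, DSIC, IR auction earns $\mathrm{OPT}/O(c\log m)$ in expected polynomial time.*

### 3.3 Arbitrary Metrics

For general metrics we approach the bidders one at a time. A bidder with metric $d$ chooses a *request* from

$$K=\{x\in[0,1]^M:\ |x_j-x_{j'}|\le d(j,j')\text{ for all }j,j'\}.$$

A request places loads $\ell_\rho(x)\ge0$ on finitely many shared resources $\rho$. Each load is convex and continuous, and vanishes at $0$. For example, the load on the supply of item $j$ is $x_j$.

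The bidder receives $T(x)$, where $T$ is a map determined by earlier requests and shown to her in advance. We call a random map $T$ a **trimming** if it is independent of her values, has upper semicontinuous coordinates, and satisfies

$$0\le T(x)\le x,\qquad\Pr[T(x)_j=x_j]\ge7/8\quad\text{for all }x,j.$$

She is given one of two kinds of offer, which she may decline.

- A **short menu** lists at most one priced request per possible favorite.
- A **tariff** charges an entry fee and then sells any request $x$ at price $\lambda\cdot\ell(x)$, for a vector $\lambda\ge0$.

A *sequential menu auction* draws such an offer for each bidder and may skip a bidder on the basis of earlier requests. It ends by dividing all allocations and payments by a fixed number. Every such auction is DSIC and IR.

**Theorem 2.** *Suppose every category has at most $s$ bidders, and the categories use $k$ distinct metrics. Some fair sequential menu auction earns at least*

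$$\frac{\mathrm{OPT}}{103\max\{8s,\ 2k+64\}}.$$

*In particular, per-advertiser fairness under any one metric admits a constant approximation, for all $n$ and $m$.*

**Theorem 3.** *For arbitrary categories and metrics and $m\ge3$, some fair sequential menu auction earns $\mathrm{OPT}/O(\log m/\log\log m)$.*

We claim no running time for Theorems 2 and 3. Both also hold for unit-demand bidders as modeled in [18]: add $\sum_jx_j\le1$ to $K$, and the proofs are unchanged.

## 4 Examples

### 4.1 The ProportionNet Settings

Settings A and C of [18] use a uniform metric. Settings D, E and F use distance $d$ between users who share a feature and distance one otherwise, with at most two categories. Theorem 1 covers all five at every size and for all independent, finitely supported values. Setting B has one unit-demand bidder, which falls under Theorem 2.

### 4.2 Why Cones Are Needed

For one bidder and uniform distance $d$, there are two obvious fair auctions. One sells the grand bundle. The other runs the optimal unconstrained auction, scaled by $d$. Both can be far from optimal.

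**Proposition 1.** *For every $m\ge2$, there is a one-bidder instance with uniform distance $1/m$ in which $\mathrm{OPT}\ge m/4$, while each of these two auctions earns at most $12$.*

The good menu raises the items' probabilities by $1/m$ in rotation and charges for every step. No two items ever differ by more than $1/m$, yet the seller uses this allowance $m$ times per item.

## 5 Ethical Impact

Our auctions satisfy (1) at every bid profile, even when the prior is wrong. The guarantee is only as meaningful as the metric, and the mathematics does not say who should choose it. The auctions also leave some slots empty. For beneficial ads, such as job listings, this reduces access in a way that (1) does not measure.

## 6 Conclusions & Future Technical Work

Under any hierarchical metric, three tools capture the optimal fair revenue up to a constant: prices on clusters, entry fees and cone permits. Under any metric with per-advertiser fairness, tariffs and short menus suffice.

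The main remaining question is whether a constant is possible for one large category with an arbitrary metric. We have no lower bound matching Theorem 3, and we have not optimized the constants.

## 7 Appendix

Fix an optimal fair BIC auction. Let $x_i(v_i)$ and $p_i(v_i)$ be bidder $i$'s allocation and payment, averaged over the other bidders. Put $R_i=\mathbb Ep_i$, so that $\mathrm{OPT}=\sum_iR_i$. Each $x_i(v_i)$ lies in the bidder's set $K$. Feasibility and Jensen's inequality give

$$\sum_i\mathbb Ex_{ij}\le1,\qquad\sum_{i\in N_g}\mathbb E|x_{ij}-x_{ij'}|\le d^g(j,j'). \tag{3}$$

We drop the index $i$ when the bidder is fixed. For any two of her types $v,\tilde v$, BIC and interim IR give

$$v\cdot x(v)-p(v)\ge\max\{0,\ v\cdot x(\tilde v)-p(\tilde v)\}. \tag{4}$$

### 7.1 Proof of Lemma 1

We use the van den Berg–Kesten–Reimer inequality [4, 21]. Consider a finite product probability space. A set $S$ of coordinates *certifies* an event $A$ at $v$ if every point agreeing with $v$ on $S$ lies in $A$. The inequality states that events $A$ and $B$ have disjoint certificates with probability at most $\Pr[A]\Pr[B]$.

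Define

$$\sigma(v)=\max_{S\subseteq M}\min\{u(v_S),u(v_{M\setminus S})\}.$$

The function $u$ is nonnegative and nondecreasing. If $\sigma(v)>\xi$, the event $\{u>\xi\}$ therefore has two disjoint certificates at $v$. Hence

$$\mathbb E\sigma\le\int_0^\infty\Pr[u>\xi]^2\,d\xi=\Phi.$$

Now fix $v$ and $y$, and put $B=\sigma(v)+\gamma(y)$. If $j$ is not the favorite item, then $u(v_{\{j\}})\le u(v_{M\setminus\{j\}})$. So $u(v_{\{j\}})\le\sigma(v)$, which gives $v_ja(y)_j\le B$.

Suppose these terms sum to more than $3B$. Add them to a set $S$ until their sum first exceeds $B$. That sum is at most $2B$, so the remaining terms also sum to more than $B$. Both $u(v_S)$ and $u(v_{M\setminus S})$ then exceed $\sigma(v)$, a contradiction. ∎

### 7.2 Proof of Theorem 1

Let $\mathrm{Post}$, $\mathrm{Fee}$ and $\mathrm{Cone}$ be the expected revenues of the three branches before division by four. We show that

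$$\mathrm{OPT}\le64\,\mathrm{Post}+48\,\mathrm{Fee}+12\,\mathrm{Cone}. \tag{5}$$

The coefficients sum to $124$ and are proportional to the branch probabilities. So (5) gives the factor $4\cdot124=496$.

#### Step 1. Fairness, incentives and running time

Each bidder receives her best choice from a menu that includes buying nothing and does not depend on her bid. The auction is therefore DSIC and IR.

Each lot goes to at most one bidder. In the two permit branches, this holds because its buyer must be its strictly highest bidder. Before scaling, each item is thus allocated at most $2$ in total, and the left side of (1) is at most $2\hat d(j,j')\le4d(j,j')$. Division by four gives feasibility and fairness.

By independence, each $\pi_\tau$ is a product of $m$ probabilities read from the marginal tables. Program (2) has polynomial size. It is feasible at zero, and bounded because $q_\tau\le tH_\tau+\delta_\tau$. This proves the running time.

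#### Step 2. Bounding the contested value

Choose a representative item $r_C$ in each cluster. For a non-root cluster $C$ with parent $C'$, put

$$\Delta_{iC}(v_i)=\bigl(x_{i,r_C}(v_i)-x_{i,r_{C'}}(v_i)\bigr)^+,$$

and put $\Delta_{iM}=x_{i,r_M}$. From $x_i\in K$ and (3),

$$\Delta_{iC}\le2w_C,\qquad\sum_i\mathbb E\Delta_{iC}\le2w_C. \tag{6}$$

The vector $x_i$ is constant on clusters of diameter zero. Telescoping down the tree therefore gives

$$x_{i,r_C}\le\sum_{C'\supseteq C}\Delta_{iC'},\qquad x_i\le\sum_C\Delta_{iC}\mathbf 1_C. \tag{7}$$

Define bidder $i$'s *contested value* as

$$\psi_i=\sum_C\Delta_{iC}(v_i)\min\{v_i(C),\theta_{iC}\},$$

where $\theta_{iC}$ is her second price. Let $G_C(\xi)=\Pr[\max_iv_i(C)>\xi]$. Independence gives

$$G_C(\xi)\ge(1-1/e)\min\Bigl\{1,\sum_i\Pr[v_i(C)>\xi]\Bigr\}.$$

The price $\theta_{iC}$ is independent of $v_i$, and $\Pr[\theta_{iC}>\xi]\le G_C(\xi)$. By (6),

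$$
\sum_i\mathbb E\psi_i
\le\sum_C\int_0^\infty G_C(\xi)\sum_i\mathbb E\bigl[\Delta_{iC}\mathbf 1\{v_i(C)>\xi\}\bigr]\,d\xi
\le\frac{2e}{e-1}\sum_Cw_C\int_0^\infty G_C(\xi)^2\,d\xi.
$$

By the symmetry of $v$ and $v'$, the first branch earns at least $\frac12w_C\int G_C^2$ from lot $C$. Hence

$$\sum_i\mathbb E\psi_i\le6.4\,\mathrm{Post}. \tag{8}$$

#### Step 3. Replacing optimal allocations by cones

In this step and the next, fix a bidder and the bids of the others. This fixes $\theta$. Apply Lemma 1 to her portfolios, obtaining $\sigma$ and $\Phi$.

Take the portfolio that fills exactly the lots with $v^-(C)>3\theta_C$. Lemma 1 gives $\sum_Cw_C(v^-(C)-3\theta_C)^+\le3\sigma(v)$. Together with (6) and (7), this yields

$$v^-\cdot x(v)\le\sum_C\Delta_C\,v^-(C)\le3\psi(v)+6\sigma(v). \tag{9}$$

Let $\tau=(j,t)$ be the favorite of $v$, and put $h(v)=\min\{x_j(v),H_\tau\}$. We claim that

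$$t\bigl(x_j(v)-h(v)\bigr)\le2\psi(v). \tag{10}$$

Assume $x_j(v)>H_\tau$, since otherwise the left side is zero. Then $H_\tau<2$, so there is a smallest cluster $C\ni j$ with $2\theta_C>t$. Second prices increase with the cluster, so $H_\tau=D_C$. By (7),

$$x_j(v)-H_\tau\le x_{r_C}(v)\le\sum_{C'\supseteq C}\Delta_{C'}.$$

Every $C'\supseteq C$ has $t\le2\min\{v(C'),\theta_{C'}\}$. This proves (10).

Put $\delta(v)=5\psi(v)+6\sigma(v)$. Inequalities (9) and (10) give $t\,h(v)+\delta(v)\ge v\cdot x(v)$. If $\tilde v$ has favorite item $j'$, then $x(\tilde v)\in K$ implies $x_j(\tilde v)\ge(h(\tilde v)-\hat d(j,j'))^+$. Thus (4) gives

$$t\,h(v)-p(v)+\delta(v)\ge\max\bigl\{0,\ t\,(h(\tilde v)-\hat d(j,j'))^+-p(\tilde v)\bigr\}.$$

Average over $v$ and $\tilde v$ conditional on their favorites. By Jensen's inequality, the conditional means of $h$, $p$ and $\delta$ are feasible for (2). Its optimal value $\mathrm{LP}$ therefore satisfies

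$$\mathrm{LP}\ge R-10\,\mathbb E\psi-12\Phi. \tag{11}$$

#### Step 4. Selling the cones to the actual bidder

We use the discount to transfer revenue from the favorite to the full type, in the spirit of [3, 22]. Let $v$ have favorite $\tau=(j,t)$, and let $(h,q,\delta)$ be its variables in the optimal solution of (2).

Suppose she chooses the permit priced $q'/4$, where $q'=0$ if she chooses none, and then buys the portfolio $y$. She pays $P=q'/4+\gamma(y)$. We claim that

$$12P\ge q-2\delta-12\sigma(v). \tag{12}$$

This is immediate if $q'\ge q-\delta$. Otherwise $q>0$, so her own cone is on the menu. Let $\tilde h$ be the amount of item $j$ in the permit she chose, or zero if she chose none. The constraints of (2) give

$$t(h-\tilde h)\ge q-q'-\delta>0. \tag{13}$$

For $\xi\in[D_C,U_C)$ with $C\ni j$, write $b(\xi)=\theta_C$. The function $b$ is nondecreasing. It is at most $t/2$ on $[0,h)$, because $h\le H_\tau$.

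Buying all of her own cone would give her utility at least $\int_0^h(t-b)-q/4$.

The portfolio $y$ contains at most $\tilde h<h$ of item $j$, and the smallest lots containing $j$ are the cheapest. Hence $t\,a(y)_j-\gamma(y)\le\int_0^{\tilde h}(t-b)$. By Lemma 1, her actual utility is at most

$$\int_0^{\tilde h}(t-b)+3\sigma(v)+3\gamma(y)-q'/4.$$

Comparing the two utilities and using (13),

$$3\sigma(v)+3\gamma(y)\ge\frac t2(h-\tilde h)-\frac{q-q'}4\ge\frac{q-q'}4-\frac\delta2.$$

So $q-2\delta-12\sigma(v)\le q'+12\gamma(y)\le12P$, which is (12).

#### Step 5. Combining the bounds

Averaging (12) gives $12\,\mathbb EP\ge\mathrm{LP}-12\Phi$. With (11),

$$R\le12\,\mathbb EP+24\Phi+10\,\mathbb E\psi.$$

The second branch collects at least $\Phi/2$ from this bidder. Average over the other bids, sum over the bidders and apply (8). This proves (5).

For several categories, restrict the optimal auction to one category by simulating all other bidders. The result is BIC, interim IR and fair, and it collects the same expected payments from that category. So $\mathrm{OPT}$ is at most the sum of the $c$ single-category optima. ∎

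### 7.3 Proof of Corollary 1

By [16], for any metric $d$ on $m$ points one can sample in polynomial time an ultrametric $d'\ge d$ with $\mathbb Ed'\le Ad$, where $1\le A=O(\log m)$. Items at distance zero are merged before sampling.

Choose a random category and run Algorithm 1 with $\min\{d',1\}$. This metric dominates $d$, so its optimal revenue is no smaller. Then divide allocations and payments by $A$. At every bid profile, the allocation probabilities averaged over $d'$ satisfy (1). ∎

### 7.4 Offers with Small Load

Theorems 2 and 3 share the following lemma. Let $L_i=\mathbb E\ell(x_i(v_i))$ be bidder $i$'s load vector in the optimal auction.

**Lemma 2.** *For any loads and any trimming, some lottery over short menus and tariffs collects at least $R_i/103$ from bidder $i$. Under this lottery, her request has expected load at most $L_{i\rho}/4+1/(4n)$ on each resource $\rho$.*

*Proof.* If $R\le0$, offer nothing. Otherwise fix $\lambda\ge0$. The *profit* of an offer is its expected payment minus the expectation of $\lambda\cdot\ell$ at the chosen request.

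Apply Lemma 1 with $Y=K$, $a(x)=x$ and $\gamma=2\lambda\cdot\ell$. Write $\Gamma=\mathbb E\gamma(x(v))=2\lambda\cdot L$.

#### Step 1. The tariff

Let $u_T(v)=\max_{x\in K}[v\cdot T(x)-\lambda\cdot\ell(x)]$. Upper semicontinuity ensures that the maximum is attained. Charge the entry fee $u_T(v')$ for an independent sample $v'$.

Let $x$ attain $u(v)$. The expected loss $\mathbb E_T[v\cdot(x-T(x))]$ is at most $v\cdot x/8$. By Markov's inequality, $v\cdot T(x)\ge v\cdot x/2$ with probability at least $3/4$. In that event $u_T(v)\ge u(v)/2$.

This holds for both $v$ and $v'$ with probability at least $1/2$. So $\mathbb E\min\{u_T(v),u_T(v')\}\ge\Phi/4$, and the tariff has profit $\Pi_1\ge\Phi/8$.

#### Step 2. The short menu

For each favorite $\tau=(j,t)$ of positive probability, let $x_\tau$, $q_\tau$ and $\delta_\tau$ be the conditional means of $x(v)$, $p(v)$ and $v^-\cdot x(v)$. Averaging (4) gives

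$$t\,x_{\tau,j}-q_\tau+\delta_\tau\ge\max\{0,\ t\,x_{\tau',j}-q_{\tau'}\}\quad\text{for all }\tau'. \tag{14}$$

Lemma 1 gives $\mathbb E\delta_\tau\le3\Phi+3\Gamma$, and convexity gives $\mathbb E\gamma(x_\tau)\le\Gamma$.

List $x_\tau$ at price $q_\tau/2$ whenever $q_\tau\ge6\gamma(x_\tau)$. Suppose type $v$ chooses $x'$ and pays $P=q'/2$, where $x'=0$ and $q'=0$ if she declines. Then $P\ge3\gamma(x')$, so the profit on this sale is at least $5P/6\ge0$.

Suppose her own request $x_\tau$ is listed and $T(x_\tau)_j=x_{\tau,j}$. Her choice and Lemma 1 imply

$$t\,x_{\tau,j}-q_\tau/2\le v\cdot T(x')-q'/2\le t\,x'_j+3\sigma(v)+3\gamma(x')-q'/2.$$

With (14), this gives

$$2P\ge q'/2+3\gamma(x')\ge q_\tau/2-\delta_\tau-3\sigma(v).$$

Since $\frac78\cdot\frac5{12}\ge\frac13$, the expected profit from type $v$ is at least

$$\tfrac13\bigl(q_\tau/2-3\gamma(x_\tau)-\delta_\tau-3\sigma(v)\bigr).$$

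This bound also holds when $x_\tau$ is not listed, because it is then negative. The menu's profit therefore satisfies $\Pi_2\ge\frac13(R/2-6\Gamma-6\Phi)$.

#### Step 3. Mixing the offers

The two steps show that, for every $\lambda\ge0$,

$$R-24\,\lambda\cdot L\le96\Pi_1+6\Pi_2\le102\max\{\Pi_1,\Pi_2\}. \tag{15}$$

Let $Q$ be the set of pairs $(r,b)$ such that some finite lottery over offers has expected payment at least $r$ and expected load at most $b$. This set is convex and contains $(0,0)$.

Suppose $(R/102,\,24L/102)$ is outside the closure of $Q$. Separation then gives $\mu\ge0$ and $\lambda\ge0$ with

$$\mu r-\lambda\cdot b<(\mu R-24\,\lambda\cdot L)/102\quad\text{for all }(r,b)\in Q.$$

The point $(0,0)$ forces $\mu>0$, so we may take $\mu=1$. This contradicts (15).

The pair therefore lies in the closure of $Q$. Any sufficiently close point of $Q$ gives the required lottery. ∎

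### 7.5 Proof of Theorem 2

The resources are the items, with loads $\ell_j(x)=x_j$. We define the trimmings and offers in the order of the bidders. Write $X_i$ for bidder $i$'s request. Probabilities and expectations refer to truthful play under the prior.

#### Step 1. The trimming

Let bidder $i$ have metric $d$. For an item $j$ and a scale $h\in\{1,\frac12,\frac14,\dots\}$, let $Z_i(j,h)$ count the earlier bidders $l$ with the same metric and $X_{lj}\ge h/4$. Call $(j,h)$ *open* if

$$Z_i(j,h)\le8\,\mathbb EZ_i(j,h).$$

By Markov's inequality, this has probability at least $7/8$.

Call $j$ a *center of $x$ at scale $h$* if $h/2\le x_j\le h$ and $(j,h)$ is open. Define

$$T_i(x)_{j_0}=\max_{\text{centers }j}\bigl(x_j-8d(j,j_0)\bigr)^+,$$

with value zero if there are no centers.

Since $x\in K$, we have $0\le T_i(x)\le x$. Equality holds at every center and wherever $x$ vanishes. The values of $x_j$ that make $j$ a center form a closed set once $0$ is added, so $T_i$ is upper semicontinuous.

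Thus $T_i$ is a trimming, and we give bidder $i$ the lottery of Lemma 2. Before scaling, the revenue is at least $\mathrm{OPT}/103$. By (3), every item $j$ satisfies $\sum_i\mathbb EX_{ij}\le1/2$.

#### Step 2. Supply

Fix any bid profile and any outcome of the coins. Fix an item $j_0$, a metric $d$ and a scale $h$. Consider the bidders with metric $d$ whose request has a center at scale $h$ at distance less than $h/8$ from $j_0$. Only these centers can contribute to $j_0$ at scale $h$, and each such bidder contributes at most $h$ through them.

If there are such bidders, let $i$ be the last and $j$ her center. Any earlier one, $l$, has a center within $h/4$ of $j$, so $X_{lj}\ge h/2-h/4$. Since $(j,h)$ is open for $i$, the number of these bidders is at most

$$1+8\,\mathbb EZ_i(j,h)\le1+8\sum_{l\text{ with metric }d}\Pr[X_{lj_0}\ge h/8].$$

The inequality holds because $X_{lj}\ge h/4$ implies $X_{lj_0}\ge h/8$.

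Multiply by $h$ and sum over scales and metrics. We have $\sum_hh=2$ and $\sum_{h\le8\xi}h\le16\xi$ for every $\xi\ge0$. Therefore

$$\sum_iT_i(X_i)_{j_0}\le2k+128\sum_l\mathbb EX_{lj_0}\le2k+64.$$

#### Step 3. Fairness

Each $T_i(X_i)$ is a maximum of 8-Lipschitz functions, so it is 8-Lipschitz. The left side of (1) is thus at most $8s\,d^g(j,j')$. Dividing by $\max\{8s,2k+64\}$ makes the auction feasible and fair. ∎

### 7.6 Proof of Theorem 3

Use one resource per item, with load $x_j$. Add one resource for each category $g$ and each pair with $d^g(j,j')>0$. Bidders in $N_g$ place the load $|x_j-x_{j'}|/d^g(j,j')$ on it, and other bidders place none. Pairs at distance zero are already treated equally by every request. All loads lie in $[0,1]$, and each bidder uses at most $m^2$ resources.

Apply Lemma 2 with the identity trimming, and draw the offers independently. Compute every bidder's request, whether or not she will be served. The requests are independent. By (3), each resource has total expected load at most $1/2$.

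Choose $B=O(\log m/\log\log m)$ with $B\ge e$ and $(e/B)^B\le1/(2m^2)$. Serve bidder $i$ exactly when the requests of all earlier bidders place load at most $B$ on each of her resources.

By the Chernoff bound, one resource exceeds $B$ with probability at most $(e/B)^B$. She is therefore served with probability at least $1/2$, independently of her values and her offer. Before scaling, the revenue is at least $\mathrm{OPT}/206$.

At every profile, the served requests place load at most $B+1$ on each resource. Dividing by $B+1$ makes the auction feasible and fair. ∎

### 7.7 Proof of Proposition 1

Put $V=8m$. For $b=1,\dots,m^2$, let $j(b)\in\{1,\dots,m\}$ be congruent to $b$ modulo $m$. Item $j$ has value $V^b$ with probability $V^{-b}$ for each $b$ with $j(b)=j$, and value zero otherwise. The items are independent.

Offer the allocations

$$x^b=\frac1m\sum_{b'\le b}\mathbf 1_{\{j(b')\}}\quad\text{at prices}\quad\frac{V^b}{2m}.$$

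Each lies in $[0,1]^M$ and is fair.

Suppose the bidder's only nonzero value is $V^b$. This has probability at least $V^{-b}/2$. Option $b$ gives her at least $V^b/m$ more value than any earlier option or than buying nothing. Every later option costs more than $V^b$. She therefore buys option $b$. Summing over $b$ gives $\mathrm{OPT}\ge m^2/(4m)=m/4$.

Now let $S_b=\sum_{b'\le b}V^{b'}$, with $S_0=0$. A bundle price in $(S_{b-1},S_b]$ is accepted only if some value is at least $V^b$. It earns at most

$$S_b\sum_{b'\ge b}V^{-b'}\le(1-1/V)^{-2}\le2.$$

The same bound holds for each single item, so selling separately earns at most $2m$.

By [2], the unconstrained optimum for an additive buyer with independent values is at most six times the better of bundling and selling separately. It is therefore at most $12m$, and scaling it by $1/m$ leaves at most $12$. ∎
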